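\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathbb A}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Learning the Surrogate Bias:\\ The Optimal Cycle Complexity of PPO-Type Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal Policy Optimization (PPO) takes many surrogate gradient steps on each batch of rollouts. These steps cost no samples, but existing stationarity bounds credit them with no more than a larger learning rate. We determine how much they can achieve. For bounded rewards and bounded Lipschitz scores, the leading term of the surrogate bias has bounded nuclear norm and can be learned along the way. With the resulting low-rank correction, PPO reaches gradient norm $\eps$ in $O(\eps^{-3/2})$ cycles of data collection, in any dimension. Policy gradients alone need order $\eps^{-2}$ cycles. A matching lower bound for deterministic methods shows that no clipping rule, penalty or number of epochs does better. More generally, surrogates that combine $k$ importance ratios have cycle complexity $\Theta(\eps^{-1-1/(k+1)})$. The upper bound for PPO persists with finite buffers, random reshuffling and a biased critic.
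\end{abstract}

\section{Introduction}
Policy gradient methods alternate between collecting rollouts and updating a policy $\pi_\theta$ to increase its expected return $J(\theta)$. Vanilla policy gradient and A2C take one step per batch. PPO \cite{PPO}, following \cite{CPI,TRPO}, takes many steps on a surrogate built from the ratios
\[
r_t=\frac{\pi_\theta(A_t\,;S_t)}{\pi_{\theta_{\rm old}}(A_t\,;S_t)} .
\]
A batch together with the updates made on it is called a cycle.

D\"oring et al.\ \cite{source} derive the PPO surrogate from the importance sampled policy gradient by dropping all ratios but one, and they show that its bias is $O(|\theta-\theta_{\rm old}|)$. They then propose a cost model in which cycles are counted and surrogate steps are free, and ask whether the free steps help. In their bounds the extra steps compensate for a small learning rate. The number of cycles needed for $|\nabla J|\le\eps$ never falls below the order $\eps^{-2}$ of gradient ascent. This leaves open the following question.

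\medskip
\emph{Can free surrogate steps improve the rate of convergence, and what is the best rate they allow?}
\medskip

We answer both parts, under the assumptions of \cite{source}. The task is to find a parameter that has $|\nabla J|\le\eps$ and is no worse than the initial one. For deterministic methods with exact expectations, the dimension-free complexity is as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
Information used from a batch & Cycles necessary and sufficient\\
\midrule
value and policy gradient (classical) & $\Theta(\eps^{-2})$\\
one ratio per term (the PPO surrogate) & $\Theta(\eps^{-3/2})$\\
$k$ ratios per term & $\Theta(\eps^{-1-1/(k+1)})$\\
\bottomrule
\end{tabular}
\end{center}
These are the optimal exponents for methods that see $k+1$ derivatives of a sufficiently smooth function \cite{Carmon}. Each importance ratio is thus worth one derivative, although $J$ need not be twice differentiable.

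\medskip
\emph{Main contributions:}
\begin{itemize}\setlength{\itemsep}{0.1em}
\item The leading term of the surrogate bias is a polynomial that is bounded and Lipschitz in nuclear norm, with dimension-free constants (Theorem \ref{thm:bias}).
\item Learning this polynomial gives the upper bounds in the table (Theorem \ref{thm:det}). Without a correction, no constant learning rate and cycle length beats $\eps^{-2}$ (Proposition \ref{prop:plain}).
\item The $O(\eps^{-3/2})$ bound holds for a reshuffled transition buffer and a biased critic (Theorem \ref{thm:stoch}).
\item Matching lower bounds hold for every $k$ and for arbitrary functions of the ratios. They cover symmetric and asymmetric clipping and KL penalties (Theorem \ref{thm:lower}).
\end{itemize}

\section{Policy Gradient Basics}
We consider an MDP with finite state and action spaces, horizon $T$ and discount $\gamma\in(0,1]$, together with strictly positive policies $\{\pi_\theta\}_{\theta\in\R^d}$. The return of a rollout is $G=\sum_{t<T}\gamma^tR_t$. We write $J(\theta)=\E^\theta[G]$ and $J_*=\sup J$, and $\A_t^\theta=Q^\theta_t-V^\theta_t$ for the advantage. The unclipped PPO surrogate gradient is
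\begin{equation}\label{eq:ppo}
g_{\rm PPO}(\theta,\theta_{\rm old})=\sum_{t=0}^{T-1}\gamma^t\,\E^{\theta_{\rm old}}\big[\nabla_\theta r_t\;\A_t^{\theta_{\rm old}}(S_t,A_t)\big].
\end{equation}
It equals $\nabla J(\theta)$ when $\theta=\theta_{\rm old}$. For a clipping range $\kappa\in(0,1)$, the gradient $g^{\rm clip}_{\rm PPO}$ of \cite{source} discards the transitions with $|r_t-1|>\kappa$. The rule of \cite{PPO} discards a subset of these. To \emph{deploy} a parameter means to collect a batch with it. Every deployment counts as one cycle.

\section{Related Work}
The closest work is \cite{source}, from which we take the assumptions and the cost model. Further stationarity results for PPO are given in \cite{Jin} and, with a learned critic, in \cite{Su}. Global convergence for special policy classes is proved in \cite{Huang,Dai}. Reuse of older batches is studied in \cite{Montenegro}, and partial restoration of the dropped ratios in \cite{Siboni}. We know of no earlier result in which the PPO surrogate improves the exponent under the assumptions below, and of no lower bound that allows free surrogate steps.

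The surrogates with $k$ ratios are the Taylor expansions of \cite{Tang}. For $k=1$, the quadratic that we learn is the cross term in the Hessian decomposition of \cite{Furmston}. Cubic-regularized policy Newton methods need $O(\eps^{-3/2})$ iterations \cite{Maniyar}, but they estimate Hessians and assume that $\nabla^2\log\pi_\theta$ is Lipschitz. Variance reduction with ratios of entire rollouts achieves $O(\eps^{-3})$ rollouts in $O(\eps^{-2})$ cycles \cite{Xu}. That rollout count is smaller than ours, and such methods lie outside our lower bound.

Learning only the missing part of a Hessian goes back to structured quasi-Newton methods \cite{Dennis}. Our update for $k=1$ is a Powell symmetric Broyden update with two secants \cite{Schnabel}. The nonconvex rates $O(d^{1/4}\eps^{-13/8})$ of \cite{Jiang} and $\tilde O(d^{1/3}\eps^{-3/2})$ of \cite{Adil} depend on the dimension and require a Lipschitz Hessian. Hessians of small nuclear norm were used for acceleration in \cite{Liu}. Our lower bound uses the chain and rotation technique of \cite{Carmon}, which was applied to policy gradient in \cite{Paczolay}. A new chain is needed here, because free surrogate steps would run through the usual one in a single cycle.

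\begin{assumption}\label{ass}
For all $\theta,\theta'$, states $s$ and actions $a$:
\begin{itemize}\setlength{\itemsep}{0em}
\item $|R_t|\le R_*$,
\item $|\nabla\log\pi_\theta(a\,;s)|\le\Pi_*$,
\item $|\nabla\log\pi_\theta(a\,;s)-\nabla\log\pi_{\theta'}(a\,;s)|\le L_s|\theta-\theta'|$.
\end{itemize}
\end{assumption}
Here $|\cdot|$ is the Euclidean norm. The assumption is in force throughout.

\section{Rethinking the Surrogate Bias}
Importance sampling gives $J(\theta)=\E^{\theta_{\rm old}}[G\prod_tr_t]$. Expanding the product over subsets $I\subseteq\{0,\dots,T-1\}$ yields
\begin{equation}\label{eq:expand}
J(\theta)=\sum_I\E^{\theta_{\rm old}}[Gf_I],\qquad f_I=\prod_{t\in I}(r_t-1).
\end{equation}
For $k\ge1$, let $J_k(\theta,\theta_{\rm old})$ be the sum over $|I|\le k$, and let $g_k=\nabla_\theta J_k$. Given the history up to $S_t$, the vector $\nabla r_t$ has mean zero. Past rewards and baselines therefore drop out, and $g_1=g_{\rm PPO}$. Put
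\[
\rho_0=\min\Big\{1,\frac{\kappa}{3T\Pi_*}\Big\}.
\]
If $|\theta-\theta_{\rm old}|\le\rho_0$, then $|\log r_t|\le\kappa/3$ and no transition is clipped. On this ball $g_1$ coincides with both clipped PPO gradients.

Write $\psi_t=\nabla\log\pi_\theta(A_t\,;S_t)$. Linearizing the ratios in the first omitted terms of \eqref{eq:expand} gives
\[
h_\theta(x)=\E^\theta\Big[G\sum_{|I|=k+1}\prod_{t\in I}\langle\psi_t,x\rangle\Big].
\]
The \emph{nuclear norm} of a homogeneous polynomial $p$ of degree $k+1$ is
\[
\|p\|_*=\inf\Big\{\sum_j|c_j|\,|a_j|^{k+1}\;:\;p(x)=\sum_jc_j\langle a_j,x\rangle^{k+1}\Big\}.
\]
For a quadratic form it is the sum of the absolute values of the eigenvalues.

\begin{theorem}[Structure of the surrogate bias]\label{thm:bias}
Let $G_*=R_*\sum_{t<T}\gamma^t$ and
\[
M=15\,G_*T^2(3T\Pi_*)^k(1+\Pi_*^2+L_s).
\]
For all $\theta,\theta'$ and $|x|\le\rho_0$,
\begin{gather}
\big|\nabla J(\theta+x)-g_k(\theta+x,\theta)-\nabla h_\theta(x)\big|\le M|x|^{k+1},\label{eq:rem}\\
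\|h_\theta\|_*\le M,\qquad \|h_\theta-h_{\theta'}\|_*\le M|\theta-\theta'|.\label{eq:nuc}
\end{gather}
\end{theorem}
The proof is in Appendix \ref{app:bias}. For PPO the theorem splits the curvature of $J$ into two parts. The curvature of the parametrization may be rough and of full rank, but the surrogate already contains it. What the surrogate misses is an average of products of two scores. This part varies slowly, and it has at most $M/\lambda$ eigenvalues larger than $\lambda$ in absolute value, whatever the dimension. It can therefore be learned in few cycles.

\section{Deterministic Convergence}\label{sec:det}
In this section all expectations are exact. The scheme of \cite[Section 5]{source} is
\begin{equation}\label{eq:plain}
\theta_{c,j+1}=\theta_{c,j}+\eta\,g^{\rm clip}_{\rm PPO}(\theta_{c,j},\theta_{c,0})\quad(0\le j<K),\qquad\theta_{c+1,0}=\theta_{c,K}.
\end{equation}
Tuning this scheme does not change the exponent.

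\begin{proposition}\label{prop:plain}
Let $\eps\le\kappa/8$, $\eta>0$ and $K\ge1$. There is an instance on which \eqref{eq:plain} has $|\nabla J(\theta_{c,0})|>\eps$ for all $c\le1/(12\eps^2)$. It has $d=1$, $T\le2$ and constants $R_*,\Pi_*,L_s$ that depend only on $\kappa$.
\end{proposition}

Algorithm \ref{alg} adds to the surrogate an estimate $b$ of $h_\theta$. It ascends the corrected surrogate inside a small ball and deploys the endpoint. It then compares the policy gradient there with the predicted gradient $v$. If the two agree, the move is accepted. Otherwise the residual $y$ shows where $b$ is wrong.

\begin{algorithm}[t]
\caption{Bias-Corrected Surrogate Ascent}\label{alg}
\begin{algorithmic}[1]
\Require Initial $\theta$, accuracy $\eps$, epochs $K$. Set $\nu=\eps/100$, $\rho=(\nu/M)^{1/(k+1)}$, $b=0$.
\Loop \Comment{one round}
\State Deploy $\theta$, set $x\gets0$ and $v\gets g_k(\theta,\theta)$
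\While{$|v|>50\nu$ and fewer than $K$ epochs were run in this round}
\State $x\gets x+\frac{\rho}{2K}\,v/|v|$ \Comment{one epoch}\label{line:epoch}
\State $v\gets g_k(\theta+x,\theta)+\nabla b(x)$
\EndWhile
\State Deploy $\theta+x$ and set $y\gets\nabla J(\theta+x)-v$
\If{$|y|\le40\nu$} \Comment{accept}
\State $\theta\gets\theta+x$, and \Return $\theta$ if $|v|\le50\nu$
\State Reset $b\gets0$ after every $\lceil1/\rho\rceil$ acceptances
\Else \Comment{reject}
\State Repair $b$ on the span of $x$ and $y$
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

Let $P$ be the orthogonal projection onto the span of $x$ and $y$, and let $P^\perp={\rm Id}-P$. The ideal repair is
\begin{equation}\label{eq:ideal}
b^+=b\circ P^\perp+\big(h_\theta-h_\theta\circ P^\perp\big).
\end{equation}
It replaces the error $e=h_\theta-b$ by $e\circ P^\perp$. For $k\ge2$ we use \eqref{eq:ideal}, and Appendix \ref{app:repair} shows that two further deployments suffice to evaluate it.

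For PPO, that is $k=1$, we use an explicit version that tolerates noise. Write $b(x)=\frac12x^\top Bx$. Let $u=x/|x|$, and let $w$ complete $u$ to an orthonormal basis of the range of $P$. Deploy $\theta+x'$ with $x'=|x|w$, and set
\begin{equation}\label{eq:secant}
\begin{gathered}
y'=\nabla J(\theta+x')-g_1(\theta+x',\theta)-Bx',\qquad Y=\frac{yu^\top+y'w^\top}{|x|},\\
B^+=B+({\rm Id}-\tfrac12P)Y+Y^\top({\rm Id}-\tfrac12P).
\end{gathered}
\end{equation}
If $P$ has rank one, the term $y'w^\top$ is omitted.

Below, $\Delta_0$ is the initial optimality gap. The constant $L$ is a dimension-free smoothness constant fixed in Appendix \ref{app:conv}.

\begin{theorem}[Upper bound]\label{thm:det}
Let $k\ge1$, let $\eps$ be so small that $\rho\le\rho_0$, and let $K\ge L\rho/\nu$. Algorithm \ref{alg} stops after at most
\[
4(k+1)\Big(1+\frac{10\Delta_0}{\eps}\Big)\Big(\frac{100M}{\eps}\Big)^{\frac1{k+1}}
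\]
cycles. Its output satisfies $|\nabla J(\theta)|\le\eps$, and $J(\theta)$ is at least the initial value. The number of surrogate gradients evaluated per cycle is bounded independently of $d$.
\end{theorem}
\begin{proof}[Sketch of proof]
An acceptance raises $J$ by order $\eps\rho$, so there are $O(\Delta_0/(\eps\rho))$ acceptances. Each raises $\|e\|_*$ by at most $M\rho$. A repair lowers $\|e\|_*$ by a constant multiple of $M\rho$. The number of rejections is thus of the same order. Appendix \ref{app:conv} contains the full proof.
\end{proof}

For PPO this gives $|\nabla J|^2=O(C^{-4/3})$ after $C$ cycles. With $K=\lceil L\rho/\nu\rceil$, the algorithm evaluates $O(\eps^{-2})$ gradients in total, as gradient ascent does, but only a fraction of order $\sqrt\eps$ of them needs new data. The resets keep the rank of $B$ at $O(\eps^{-1/2})$.

\begin{remark}[Global convergence]
Suppose that $J_*-J\le\lambda|\nabla J|$ everywhere. Restart the algorithm repeatedly, halving $\eps$ each time. Every run after the first has $\Delta_0\le2\lambda\eps$ and takes $O(\eps^{-1/(k+1)})$ cycles. Summing the geometric series gives $J_*-J=O(C^{-(k+1)})$. For the PPO surrogate this is $O(C^{-2})$, without any concavity.
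\end{remark}

\section{Reshuffling Analysis: Convergence with Finite Buffers}\label{sec:stoch}
Now let $k=1$. Each deployment provides $n$ rollouts with advantage estimates $\hat\A_t$. Given the past, the rollouts together with their estimates are i.i.d. We adopt the critic assumption of \cite{source}:
\[
|\hat\A_t|\le A_*,\qquad \E^\theta\big|\E^\theta[\hat\A_t\mid S_t,A_t]-\A^\theta_t(S_t,A_t)\big|^2\le\delta^2 .
\]
The rollouts are flattened into a buffer of transitions $(s^i,a^i,t^i,\hat\A^i)$. Transition $i$ contributes
\[
g^{(i)}(x)=T\gamma^{t^i}\,\frac{\nabla\pi_{\theta+x}(a^i;s^i)}{\pi_\theta(a^i;s^i)}\,\hat\A^i .
\]
At a deployed parameter, $\nabla J$ is estimated by the average of $g^{(i)}(0)$ over its buffer. We consider two ways to run the epochs.

\emph{Reshuffled version.} Replace $g_1$ by the buffer average. In line \ref{line:epoch}, reshuffle the buffer and split it into $m$ minibatches of equal size. For each minibatch $\mathcal B$ in turn, update
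\[
x\gets x+\frac{\rho}{2Km|v|}\Big(\frac1{|\mathcal B|}\sum_{i\in\mathcal B}g^{(i)}(x)+Bx\Big).
\]
This is the PPO minibatch update with the additional term $Bx$.

\emph{Anchored version.} Keep line \ref{line:epoch}. Average $g^{(i)}(0)$ over half of the rollouts to obtain an anchor, and split the other half into $K+2$ equal groups. Each evaluation of $g_1(\theta+x,\theta)$ is replaced by the anchor plus the average of $g^{(i)}(x)-g^{(i)}(0)$ over an unused group.

\begin{theorem}\label{thm:stoch}
Let $\rho\le\rho_0$, $\eps\ge600\,T\Pi_*\delta$ and $\alpha\in(0,1)$. There is a constant $c$, depending only on $T,R_*,A_*,\Pi_*,L_s$, such that the cycle bound and the output guarantee of Theorem \ref{thm:det} hold with probability at least $1-\alpha$
\begin{enumerate}\setlength{\itemsep}{0em}
\item[(a)] for the reshuffled version, if $K\ge(1+L\rho/\nu)(1+L/\nu)$ and $n\ge c\,d\,\eps^{-2}\log(2+\frac1{\alpha\eps})$;
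\item[(b)] for the anchored version, if $K=\lceil L\rho/\nu\rceil$ and $n\ge c\,\eps^{-2}\log(2+\frac1{\alpha\eps})$.
\end{enumerate}
\end{theorem}
The proof is in Appendix \ref{app:stoch}. Version (b) uses $\tilde O(\eps^{-7/2})$ rollouts in total, and version (a) uses $d$ times as many. For comparison, the stochastic bound in \cite[Section 6]{source} requires order $\eps^{-4}$ cycles of $\eps^{-2}$ samples each. The accuracy floor $T\Pi_*\delta$ caused by the critic has the same order in both results.

\section{Lower Bounds}
To show that Theorem \ref{thm:det} is optimal, we allow any use of the ratios and limit only how many of them enter a single term.

\begin{definition}
Let $k\ge1$. In each cycle, a \emph{$k$-ratio method} deploys one parameter and then makes at most $Q$ adaptive queries. A query specifies
\begin{itemize}\setlength{\itemsep}{0em}
\item a parameter $\theta_{\rm old}$ that has been deployed, and an arbitrary $\theta\in\R^d$;
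\item a set $I$ of at most $k$ times, and a time $t\in I$;
\item a weight $\omega$. This is any function of $(r_i)_{i\in I}$ and of the actions, rewards, old action probabilities and old advantages of the whole rollout.
\end{itemize}
The answer consists of $\E^{\theta_{\rm old}}[\omega]$ and $\E^{\theta_{\rm old}}[\omega\,\nabla\log\pi_\theta(A_t\,;S_t)]$. The method has no other access to the instance, and its computation is unrestricted. A \emph{$0$-ratio method} receives only $J$ and $\nabla J$ at the deployed parameters.
\end{definition}
Algorithm \ref{alg} is a $k$-ratio method. PPO with either clipping rule, KL penalties, entropy bonuses, momentum and replay of old batches is a $1$-ratio method.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $k\ge0$ there are $c,\Pi_*,L_s>0$ such that for all $C,Q\ge1$ the following holds in all sufficiently large dimensions $d$. For every deterministic $k$-ratio method with $C$ cycles and initial parameter $0$, there is an instance satisfying Assumption \ref{ass} on which the output $\theta$ has
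\[
J(\theta)<J(0)\qquad\text{or}\qquad|\nabla J(\theta)|\ge c\,C^{-\frac{k+1}{k+2}} .
\]
The instance has two actions, $T=k+1$ and $\gamma=R_*=1$.
\end{theorem}
The bound does not depend on the number $Q$ of free steps. The horizon is the smallest possible, since $J_k=J$ for $T\le k$.

The instance, built in Appendix \ref{app:lower}, is a chain of hidden coordinates. Each coordinate is linked to the next by a product of $k+1$ actions. With only $k$ ratios, a link stays invisible until its first coordinate is nonzero at a deployed parameter. Bounded scores allow only a few links to be switched on at once, so an additional coordinate slides a window along the chain.

\begin{remark}[Sliding windows of ratios]
Insert idle steps with a uniform policy between the two actions of the instance for $k=1$. The proof then applies to all queries for which $I$ does not contain both $0$ and $T-1$. Hence keeping the last $\ell$ ratios, as in the truncated variant of \cite{Siboni}, still requires order $\eps^{-3/2}$ cycles whenever $\ell<T$.
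\end{remark}

\section{Conclusion and Future Work}
Free steps on the PPO surrogate reduce the cycle complexity from $\eps^{-2}$ to $\eps^{-3/2}$, and each further ratio gives a precisely known gain. The reason is that the surrogate bias is nearly of low rank and can be carried from one cycle to the next.

The results have three limitations. The constants are conservative, and the step radius keeps clipping inactive, so the gain is due to sample reuse and says nothing about clipping. The critic is assumed accurate. The lower bound concerns deterministic methods that see expectations, and it does not cover randomized queries or the inspection of individual scores. It remains open whether randomization helps, and whether an adaptive schedule of cycle lengths can replace the correction.

\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}
\bibitem{Adil} D.~Adil, B.~Bullins, A.~Sidford, C.~Zhang. Balancing gradient and Hessian queries in non-convex optimization. arXiv:2510.20786, 2025.
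\bibitem{Carmon} Y.~Carmon, J.~Duchi, O.~Hinder, A.~Sidford. Lower bounds for finding stationary points I. \emph{Math.\ Program.} 184, 2020.
\bibitem{Dai} Q.~Dai, Y.~Liu, Z.~Wen. High-probability global convergence of stochastic PPO-Clip with regularized policy objectives. arXiv:2612.14570, 2026.
\bibitem{Dennis} J.~Dennis, D.~Gay, R.~Welsch. An adaptive nonlinear least-squares algorithm. \emph{ACM Trans.\ Math.\ Software} 7, 1981.
\bibitem{source} L.~D\"oring, D.~Schmidt, M.~Melcher, S.~Kassing, B.~Wille, T.~Aach, S.~Weissmann. An approximate ascent approach to prove convergence of PPO. arXiv:2602.03386, 2026.
\bibitem{Furmston} T.~Furmston, G.~Lever. A Gauss-Newton method for Markov decision processes. arXiv:1507.08271, 2015.
\bibitem{Huang} N.-C.~Huang, P.-C.~Hsieh, K.-H.~Ho, I-C.~Wu. PPO-Clip attains global optimality: Towards deeper understandings of clipping. AAAI, 2024.
\bibitem{Jiang} R.~Jiang, A.~Mokhtari, F.~Patitucci. Improved complexity for smooth nonconvex optimization: A two-level online learning approach with quasi-Newton methods. arXiv:2412.02175, 2024.
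\bibitem{Jin} R.~Jin, S.~Li, B.~Wang. On stationary point convergence of PPO-Clip. ICLR, 2024.
\bibitem{CPI} S.~Kakade, J.~Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
\bibitem{Liu} Y.~Liu, H.~Zhao, Y.~Xu, P.~Yue, C.~Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. Preprint, 2023.
\bibitem{Maniyar} M.~Maniyar, A.~Mondal, Prashanth L.A., S.~Bhatnagar. A cubic-regularized policy Newton algorithm for reinforcement learning. arXiv:2304.10951, 2023.
\bibitem{Mishchenko} K.~Mishchenko, A.~Khaled, P.~Richt\'arik. Random reshuffling: Simple analysis with vast improvements. NeurIPS, 2020.
\bibitem{Montenegro} A.~Montenegro, R.~Venturelli, M.~Mussi, M.~Papini, A.~Metelli. Reusing past samples in proximal policy optimization: When and how does it help? arXiv:2610.01399, 2026.
\bibitem{Paczolay} G.~Paczolay, M.~Papini, A.~Metelli, I.~Harmati, M.~Restelli. Sample complexity of variance-reduced policy gradient: Weaker assumptions and lower bounds. \emph{Mach.\ Learn.} 113, 2024.
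\bibitem{Pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann.\ Probab.} 22, 1994.
\bibitem{Schnabel} R.~Schnabel. Quasi-Newton methods using multiple secant equations. Technical report, University of Colorado, 1983.
\bibitem{TRPO} J.~Schulman, S.~Levine, P.~Moritz, M.~Jordan, P.~Abbeel. Trust region policy optimization. ICML, 2015.
\bibitem{PPO} J.~Schulman, F.~Wolski, P.~Dhariwal, A.~Radford, O.~Klimov. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.
\bibitem{Siboni} N.~Siboni. Free everywhere, exact on trees: PPO's dropped correction buys sample efficiency under aggressive reuse. arXiv:2609.39634, 2026.
\bibitem{Su} J.~Su, M.~Liu, Y.~Zhang, C.~Wu. A closed-loop non-asymptotic convergence analysis of PPO with learned critics and clipping. arXiv:2610.10273, 2026.
\bibitem{Tang} Y.~Tang, M.~Valko, R.~Munos. Taylor expansion policy optimization. ICML, 2020.
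\bibitem{Xu} P.~Xu, F.~Gao, Q.~Gu. Sample efficient policy gradient methods with recursive variance reduction. ICLR, 2020.
\end{thebibliography}

\appendix

\section{Notation and preliminary results}
Write $q=k+1\ge2$. We need three standard properties of the nuclear norm.

\begin{lemma}\label{lem:nuc}
Let $p$ be a homogeneous polynomial of degree $q$ and $P$ an orthogonal projection.
\begin{enumerate}\setlength{\itemsep}{0em}
\item[(i)] $|\nabla p(x)|\le q\|p\|_*|x|^{k}$ and $\|\nabla^2p(x)\|_{\rm op}\le qk\|p\|_*|x|^{k-1}$.
\item[(ii)] $\|p\circ P\|_*+\|p\circ P^\perp\|_*\le\|p\|_*$.
\item[(iii)] $\big\|\prod_{i=1}^q\langle a_i,\cdot\rangle\big\|_*\le3^q\prod_i|a_i|$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), differentiate a representation of $p$ term by term. For (ii), use $|Pa|^q+|P^\perp a|^q\le|a|^q$ in each term. For (iii), we may assume $|a_i|=1$. With independent uniform signs $\xi_i$,
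\[
\prod_i\langle a_i,x\rangle=\frac1{q!}\,\E\Big[\xi_1\cdots\xi_q\Big\langle\sum_i\xi_ia_i,x\Big\rangle^q\Big].
\]
The norm is therefore at most $q^q/q!\le3^q$.
\end{proof}

\section{Surrogate bias theory}\label{app:bias}
\begin{proof}[Proof of Theorem \ref{thm:bias}]
Let $\Lambda=1+\Pi_*^2+L_s$, and view $r_t=\pi_{\theta+x}(A_t;S_t)/\pi_\theta(A_t;S_t)$ as a function of $x$. For $|x|\le\rho_0$ we have $r_t\le3$. Hence $\nabla r_t=r_t\nabla\log\pi_{\theta+x}$ is bounded by $3\Pi_*$ and is $3\Lambda$-Lipschitz. It follows that
\[
|r_t-1|\le3\Pi_*|x|,\qquad|\nabla r_t-\psi_t|\le3\Lambda|x|,\qquad|r_t-1-\langle\psi_t,x\rangle|\le3\Lambda|x|^2 .
\]
By \eqref{eq:expand},
\[
\nabla J(\theta+x)-g_k(\theta+x,\theta)=\sum_{|I|\ge q}\E^\theta[G\nabla f_I],\qquad\nabla f_I=\sum_{t\in I}\nabla r_t\prod_{i\in I\setminus\{t\}}(r_i-1).
\]
There are at most $T^j/j!$ sets of size $j$, and $3T\Pi_*|x|\le1$. The sets with $|I|\ge k+2$ thus contribute at most
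\[
G_*\sum_{j\ge k+2}\frac{(3T\Pi_*)^j|x|^{j-1}}{(j-1)!}\le G_*(3T\Pi_*)^{k+2}|x|^{k+1}.
\]
For $|I|=q$, replace $\nabla r_t$ by $\psi_t$ and each $r_i-1$ by $\langle\psi_i,x\rangle$, one factor at a time. Each of the $q^2$ replacements costs at most $3\Lambda(3\Pi_*)^k|x|^{k+1}$. After all replacements, these terms sum to $\nabla h_\theta(x)$. Since $q^2/q!\le2$, the total cost is at most $6G_*T\Lambda(3T\Pi_*)^k|x|^{k+1}$. Adding the two bounds gives \eqref{eq:rem}.

By Lemma \ref{lem:nuc}(iii), the integrand that defines $h_\theta$ has nuclear norm at most $G_*(3T\Pi_*)^q\le M$. This proves the first bound in \eqref{eq:nuc}.

For the second bound, fix a rollout and change its scores from $\theta$ to $\theta'$, one factor at a time. The integrand changes by at most $3G_*TL_s(3T\Pi_*)^k|\theta-\theta'|$ in nuclear norm. The score of a whole rollout is bounded by $T\Pi_*$, so the two rollout laws differ by at most $T\Pi_*|\theta-\theta'|$ in $L^1$. Together,
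\[
\|h_\theta-h_{\theta'}\|_*\le G_*(3T\Pi_*)^k(3TL_s+3T^2\Pi_*^2)|\theta-\theta'|\le M|\theta-\theta'|.\qedhere
\]
\end{proof}

\section{Convergence Proofs}\label{app:conv}
Within a round, let $\phi(x)=J_k(\theta+x,\theta)+b(x)$ and $e=h_\theta-b$. We will see that $\|b\|_*\le3M$ throughout. Fix a constant $L$ such that, for every such $b$, the map $\nabla\phi$ is bounded by $L$ and $L$-Lipschitz on $|x|\le\rho_0$. By Lemma \ref{lem:nuc}(i) and the bounds on $r_t$ above, $L$ can be chosen to depend only on $k,T,R_*,\Pi_*,L_s$. For Section \ref{sec:stoch} we enlarge $L$, depending also on $A_*$, so that the same holds for $g^{(i)}$ and for $g^{(i)}+\nabla b$.

We treat the exact and the sampled case together. Call a round \emph{accurate} if
\begin{itemize}\setlength{\itemsep}{0em}
\item each value of $\nabla\phi$ or $\nabla J$ that it uses has error at most $\nu$, and
\item each epoch moves $x$ by $\frac{\rho}{2K}\tilde v/|v|$ for some $\tilde v$ with $|\tilde v-v|\le\nu$.
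\end{itemize}
An epoch is only run if $|v|>50\nu$. In an accurate round its displacement therefore has length between $0.49\rho/K$ and $0.51\rho/K$, and $|x|\le0.51\rho$. Since $M\rho^{k+1}=\nu$, inequality \eqref{eq:rem} gives
\begin{equation}\label{eq:y}
|y-\nabla e(x)|\le3\nu .
\end{equation}

\subsection{Acceptances and rejections}
\begin{lemma}\label{lem:accept}
Let $K\ge L\rho/\nu$. An accurate accepted round with $\|b\|_*\le3M$ does not decrease $J$. Either it returns a parameter with $|\nabla J|\le\eps$, or it increases $J$ by at least $11\nu\rho$.
\end{lemma}
\begin{proof}
Consider an epoch with displacement $\zeta$. At its starting point $|\tilde v-\nabla\phi|\le2\nu$ and $|\tilde v|\ge49\nu$, so $\langle\nabla\phi,\zeta\rangle\ge47\nu|\zeta|$. As $L|\zeta|\le\nu$, the epoch raises $\phi$ by at least $46\nu|\zeta|$. Let $\ell\ge|x|$ be the sum of the lengths $|\zeta|$. Then $\phi(x)-\phi(0)\ge46\nu\ell$.

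By \eqref{eq:y} and acceptance, $|\nabla e(x)|\le43\nu$. Euler's identity $e(x)=\langle\nabla e(x),x\rangle/q$ gives $|e(x)|\le21.5\nu|x|$. Integrating \eqref{eq:rem} along the segment from $0$ to $x$ yields
\[
J(\theta+x)-J(\theta)\ge\phi(x)-\phi(0)-|e(x)|-\tfrac13\nu|x|\ge24\nu\ell .
\]
If the final $v$ has $|v|\le50\nu$, then $|\nabla J(\theta+x)|\le|v|+|y|+\nu\le91\nu<\eps$. Otherwise all $K$ epochs were run, and $\ell\ge0.49\rho$.
\end{proof}

\begin{lemma}\label{lem:reject}
An accurate rejected round lowers $\|e\|_*$ by at least $25M\rho/q$.
\end{lemma}
\begin{proof}
Since $\nabla e(0)=0$ and $|y|>40\nu$, inequality \eqref{eq:y} shows that $x\neq0$. We have $Px=x$ and $Py=y$, so
\[
|\nabla(e\circ P)(x)|=|P\nabla e(x)|\ge|y|-3\nu\ge37\nu .
\]
Lemma \ref{lem:nuc}(i) and (ii) now give
\[
\|e\circ P^\perp\|_*\le\|e\|_*-\frac{37\nu}{q|x|^k}.
\]
Because $\nu/|x|^k\ge\nu/\rho^k=M\rho$, this proves the claim for the repair \eqref{eq:ideal}.

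For the repair \eqref{eq:secant}, write $e(x)=\frac12x^\top Ex$. Inequality \eqref{eq:y} also holds for the pair $(x',y')$. Hence $Y=EP+Z$, where $Z$ is a sum of at most two rank-one matrices, each of norm at most $3\nu/|x|$. The new error matrix is
\[
E^+=P^\perp EP^\perp-({\rm Id}-\tfrac12P)Z-Z^\top({\rm Id}-\tfrac12P).
\]
The last two terms together have trace norm at most $12\nu/|x|$. So $\|e^+\|_*\le\|e\circ P^\perp\|_*+6\nu/|x|$, and the net decrease is at least $25\nu/(2|x|)\ge25M\rho/2$.
\end{proof}

\begin{lemma}\label{lem:count}
Let $K\ge L\rho/\nu$ and $N_\eps=q(1+10\Delta_0/\eps)/\rho$. If the first $\lfloor N_\eps\rfloor$ rounds are accurate, as far as they are run, then the algorithm stops within them. Its output has $|\nabla J|\le\eps$ and is no worse than the initial parameter.
\end{lemma}
\begin{proof}
Divide the rounds into blocks at the resets of $b$. At the start of a block, $\|e\|_*=\|h_\theta\|_*\le M$. An acceptance raises $\|e\|_*$ by at most $M\rho$, by \eqref{eq:nuc}. At most $\lceil1/\rho\rceil-1$ acceptances precede any round of the block, so their total effect is at most $M$.

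By Lemma \ref{lem:reject}, every round therefore starts with $\|e\|_*\le2M$, and hence with $\|b\|_*\le3M$. Since $\|e\|_*\ge0$, a block contains at most $2q/(25\rho)$ rejections.

Suppose that $j$ accurate rounds have passed without stopping, and that $j_+$ of them were accepted. Lemma \ref{lem:accept} gives $j_+\le\Delta_0/(11\nu\rho)\le10\Delta_0/(\eps\rho)$. These rounds meet at most $\rho j_++1$ blocks. Using $\rho\le1$ and $q\ge2$,
\[
j+1\le1+j_++\frac{2q}{25}\Big(j_++\frac1\rho\Big)\le q\Big(j_++\frac1\rho\Big)\le N_\eps .
\]
The claims about the output follow from Lemma \ref{lem:accept}.
\end{proof}

\subsection{Proof of the deterministic case, Theorem \ref{thm:det}}\label{app:repair}
By Lemma \ref{lem:count}, it suffices to run accurate rounds with at most four deployments each. For $k=1$ all quantities are exact, and a round has at most three deployments.

Let $k\ge2$. We must evaluate $\nabla b$ on the unit ball with error at most $\nu$, where $b$ is the polynomial defined by the repairs \eqref{eq:ideal}. Consider one repair and write $h=h_\theta$. For each of the at most two vectors $u$ of an orthonormal basis of the range of $P$, deploy $\theta+\tau u$, where $0<\tau\le\rho_0/(k+2)$.

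Apply \eqref{eq:rem} at the parameter $\theta+\tau x$, once with base point $\theta$ and once with base point $\theta+\tau u$, and subtract. By homogeneity, \eqref{eq:nuc} and Lemma \ref{lem:nuc}(i), for $|x|\le k+1$,
\begin{equation}\label{eq:probe}
\tau^{-k}\big[g_k(\theta+\tau x,\theta+\tau u)-g_k(\theta+\tau x,\theta)\big]=\nabla h(x)-\nabla h(x-u)+O(\tau).
\end{equation}
Here and below the implied constants depend only on $k$ and $M$.

Fix $|x|\le1$. The map $\lambda\mapsto\nabla h(x)-\nabla h(x-\lambda u)$ is a polynomial of degree at most $k$. Its values at $\lambda=0,\dots,k$ are telescoping sums of the differences in \eqref{eq:probe}. Interpolation therefore gives its coefficients up to $O(\tau)$. The linear coefficient is $\nabla^2h(x)u$, and by Euler's identity it also gives
\[
\langle u,\nabla h(x)\rangle=\tfrac1k\langle x,\nabla^2h(x)u\rangle .
\]
Applying this to the basis vectors in turn, we obtain both terms of
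\[
\nabla(h-h\circ P^\perp)(x)=\big[\nabla h(x)-\nabla h(P^\perp x)\big]+P\nabla h(P^\perp x)
\]
up to $O(\tau)$. The number of evaluations of $g_k$ this takes depends only on $k$.

Finally, $\nabla b^+(x)=P^\perp\nabla b(P^\perp x)+\nabla(h-h\circ P^\perp)(x)$. Errors and evaluation counts thus add up over the repairs of a block. As long as the rounds are accurate, a block has at most $2q/(25\rho)$ repairs. If $\tau$ is a sufficiently small multiple of $\nu\rho$, then by induction all rounds are accurate. Each round evaluates $g_k$ at most $O(K/\rho)$ times. \qed

\subsection{Proof of the stochastic case, Theorem \ref{thm:stoch}}\label{app:stoch}
By Lemma \ref{lem:count} and a union bound, it suffices to show that a round is accurate with probability at least $1-\alpha/N_\eps$, given an accurate past. Since $\Delta_0\le2G_*$, the number $N_\eps$ is polynomial in $1/\eps$.

We use the following case of \cite[Theorem 3.5]{Pinelis}. If $X_1,\dots,X_n$ are i.i.d.\ vectors in a Euclidean space with $|X_j|\le a$, then
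\begin{equation}\label{eq:hoeffding}
\mathbb P\Big(\Big|\frac1n\sum_jX_j-\E X_1\Big|>\frac\nu4\Big)\le2\exp\Big(-\frac{n\nu^2}{128a^2}\Big).
\end{equation}
Let $X_j(x)$ be the average of $g^{(i)}(x)$ over the transitions of rollout $j$. On $|x|\le\rho$ it is bounded by $L$ and $L$-Lipschitz. The critic assumption and $|\nabla r_t|\le3\Pi_*$ give
\[
|\E X_j(x)-g_1(\theta+x,\theta)|\le3T\Pi_*\delta\le\nu/2 .
\]

(a) The ball $|x|\le\rho$ has a $\nu/(8L)$-net with at most $(1+16L\rho/\nu)^d$ points. Apply \eqref{eq:hoeffding} at each net point, for each of the at most three buffers of the round. Passing from the net to the ball costs $\nu/4$. For the stated $n$, with the required probability each buffer average is within $\nu$ of $g_1$ on its whole ball. This includes iterates that depend on the buffer.

As in \cite{Mishchenko,source}, we compare an epoch with one full step. An epoch starts at $|x|\le0.51\rho$. By induction over the minibatches, its iterates move at most
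\[
\frac{\rho L}{2K|v|}\le\frac{\rho L}{100K\nu}\le\frac1{100}\min\{\rho,\nu/L\},
\]
so they stay in the ball. Every transition is used once. The mean $\tilde v$ of the $m$ corrected minibatch gradients therefore satisfies $|\tilde v-v|\le\nu$, for every permutation. The epoch moves $x$ by $\frac\rho{2K}\tilde v/|v|$, so the round is accurate.

(b) By \eqref{eq:hoeffding}, the anchor and the estimates of $\nabla J$ are within $\nu/4$ of their means with the required probability. A round evaluates $g_1$ at most $K+2$ times. Each evaluation point $x$ is independent of the group used for it, and $|X_j(x)-X_j(0)|\le L\rho$. By \eqref{eq:hoeffding}, groups of size
\[
O\big(L^2\rho^2\nu^{-2}\log(2KN_\eps/\alpha)\big)=O\big(\eps^{-1}\log(2+\tfrac1{\alpha\eps})\big)
\]
bring all group averages within $\nu/4$ of their means. As $K=O(\eps^{-1/2})$, the stated $n$ provides such groups. Together with the bias $\nu/2$, every error is at most $\nu$. \qed

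\section{Lower Bound Proofs}\label{app:lower}
The notation of this appendix is independent of Appendix \ref{app:conv}. All instances have $\gamma=1$, actions $\pm1$ and policies
\[
\pi_\theta(a\,;s)=\tfrac12\big(1+a\mu_s(\theta)\big),
\]
so that $\mu_s$ is the mean action. Suppose that $|\mu_s|\le\frac12$, and that $\nabla\mu_s$ is bounded and Lipschitz uniformly in $s$. Then the score $a\nabla\mu_s/(1+a\mu_s)$ satisfies Assumption \ref{ass}, with constants that depend only on these bounds. A \emph{bandit with mean $\mu$} has a single step and reward $A_0$, so that $J=\mu$.

\subsection{A chain with a moving window}
Let $k\ge1$, let $D$ be a large integer and put $N=D^{k+2}$. Constants depend only on $k$, and $o(1)$ refers to $D\to\infty$. Write $\theta=(z,x_1,\dots,x_N)/D$. By convention $x_i=1$ for $i\le0$ and $x_i=0$ for $i>N$. Fix three smooth functions:
\begin{itemize}\setlength{\itemsep}{0em}
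\item $w:\R\to[0,1]$ has compact support in $(-\frac12,\frac12)$ and equals $1$ on $[-\frac14,\frac14]$.
\item $p$ has compact support and satisfies $p(x)=x$ on $[-2,2]$.
\item $\chi$ increases from $0$ to $1$, with $\chi'=0$ outside $(-1,1)$ and $\sum_{i\in\mathbb Z}\chi'(z-i)=1$. For $\chi'$ one can take the indicator of $[-\frac12,\frac12]$ convolved with a smooth probability density on that interval.
\end{itemize}
Put $w_i=w((z-i)/D)$, $\sigma(x)=D\sin(x/D)$ and $\beta=1+3(k+1)\|w'\|_\infty$. In each residue class modulo $D$, at most one $w_i$ is nonzero. Define
\begin{align*}
\Psi&=\sum_{i=1}^Nw_i^{k+1}\,\sigma(x_{i-1})^k\,\sigma(x_i),\\
\Phi_0&=\sum_{i=1}^N\big(1+p(x_{i-1})\big)p(x_i)^2+\beta\sum_{i=-2}^{N+2}\chi(z-i)\big(2p(x_i)^2-1\big).
\end{align*}
There is a constant $c_0$ with $|\Psi|+|\Phi_0|\le c_0N$. Let $\Gamma$ be smooth, nondecreasing and eventually constant, with $\Gamma(u)=u$ on $[0,2c_0+1]$. Let $\mathcal K$ be the box of all $\theta$ with $0\le z\le N$ and $0\le x_i\le1$. Set
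\[
\Phi=\Phi_0-N\,\Gamma\big({\rm dist}(\theta,\mathcal K)^2\big),\qquad F=\Psi+\Phi .
\]

\begin{lemma}\label{lem:large}
Let $D$ be large. If $x_N=0$ and $F(\theta)\ge F(0)$, then $|\nabla_\theta F(\theta)|\ge D/10$.
\end{lemma}
\begin{proof}
Suppose that all partial derivatives of $F$ with respect to $z,x_1,\dots,x_N$ are smaller than $1/10$ in absolute value.

Since $F(\theta)\ge F(0)\ge-c_0N$, the value of $\Gamma$ is at most $2c_0$, and so $\Gamma'=1$ there. Let $(e_0,\dots,e_N)$ be $(z,x)$ minus its projection onto $[0,N]\times[0,1]^N$. For $1\le i\le N$,
\begin{align*}
\partial_{x_i}F={}&w_i^{k+1}\sigma(x_{i-1})^k\sigma'(x_i)+k\,w_{i+1}^{k+1}\sigma(x_i)^{k-1}\sigma'(x_i)\sigma(x_{i+1})+p'(x_i)p(x_{i+1})^2\\
&+2\big(1+p(x_{i-1})+2\beta\chi(z-i)\big)p(x_i)p'(x_i)-2D^ke_i .
\end{align*}

\emph{The point $x$ is almost in the box.} Let $\bar e=\max_{i\ge1}|e_i|$. We have $|\sigma(x_j)|\le\min\{D,1+\bar e\}$ for all $j$. At a maximizing index the formula gives $2D^k\bar e\le O(1)+(k+1)D^{k-1}(1+\bar e)$. Thus $\bar e=O(1/D)$. Uniformly in $i$, it follows that
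\[
x_i\in[-o(1),1+o(1)],\qquad\sigma(x_i)=x_i+o(1),\qquad\sigma'(x_i)=1+o(1).
\]

\emph{There is a single front.} Call an index $i$ \emph{on} if $x_i\ge1$, and \emph{off} otherwise. If $1\le i\le N$ is off, then $e_i\le0$, and
\[
\tfrac1{10}>\partial_{x_i}F\ge w_i^{k+1}x_{i-1}^k+x_{i+1}^2+2x_i-o(1).
\]
Each of the three terms is at least $-o(1)$. Hence $|x_i|\le1/10$, and $i+1$ is off. If $w_i=1$, then $i-1$ is off as well.

Let $j$ be the first index that is off. Since $x_N=0$, we have $1\le j\le N$. All indices below $j$ are on, and all others are off. Moreover $w_j\ne1$, so $|z-j|>D/4$.

\emph{The window is pushed towards the front.} We have
\[
\partial_zF=\partial_z\Psi+\beta\sum_{i=-2}^{N+2}\chi'(z-i)(2x_i^2-1)-2D^ke_0 .
\]
The derivative $\partial_z\Psi$ has at most $D$ nonzero terms, and so $|\partial_z\Psi|\le2(k+1)\|w'\|_\infty$. The middle term is bounded too. Therefore $e_0=o(1)$ and $z\in[-1,N+1]$. The weights $\chi'(z-i)$ in the sum then add up to one.

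If $z<j-D/4$, all indices with positive weight are on, and $e_0\le0$. This gives $\partial_zF\ge\beta-2(k+1)\|w'\|_\infty\ge1$. If $z>j+D/4$, they are all off, and $e_0\ge0$. This gives $\partial_zF\le-0.98\beta+2(k+1)\|w'\|_\infty\le-0.98$. Both cases contradict our supposition.
\end{proof}

\subsection{The MDP}
Fix a constant $c_1\ge2^{k+1}$ with $|\Phi|\le c_1N/2$. The horizon is $k+1$. A state consists of a label, drawn at the start, and the actions taken so far.

With probability $\frac12$ the label is $\star$. In this case the first action has mean $\Phi/(c_1N)$, later actions have mean zero, and the only reward is $A_0$.

Otherwise the label is a pair $(j,\xi)$. The index $j$ is uniform on $\{1,\dots,D\}$. Independently, $\xi=(\xi_{i,t})_{1\le i\le N,\,0\le t\le k}$ is uniform among the sign arrays with $\prod_t\xi_{i,t}=1$ for every $i$. The action at time $t$ has mean
\[
\mu_t=\frac12\sum_{i\equiv j\ ({\rm mod}\ D)}\xi_{i,t}\,w_i\cdot\begin{cases}\sin(x_{i-1}/D),&t<k,\\ \sin(x_i/D),&t=k.\end{cases}
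\]
The only reward is $2^{k+1}A_0\cdots A_k/c_1$, paid at time $k$.

Given the label, the actions are independent, and at most one index $i$ contributes to the means. Averaging over $j$ gives
\begin{equation}\label{eq:JF}
J=\frac{\Phi+\Psi}{2c_1N}=\frac{F}{2c_1N}.
\end{equation}

We check that Assumption \ref{ass} holds uniformly in $D$. Rewards are bounded by $1$, and all means by $\frac12$.
\begin{itemize}\setlength{\itemsep}{0em}
\item The summands of $\mu_t$ have disjoint supports, and their first and second derivatives in $\theta$ are bounded.
\item In the variables $(z,x)$, the gradient of $\Phi_0$ has bounded entries. Each row of its Hessian has boundedly many nonzero entries, all of bounded size. As a function of $\theta$, $\Phi_0/N$ thus has gradient norm $O(D/\sqrt N)$ and Hessian norm $O(D^2/N)$.
\item The gradient of $\Gamma({\rm dist}^2)$ is $2\Gamma'({\rm dist}^2)(\theta-{\rm proj}_{\mathcal K}\theta)$. It is bounded and Lipschitz, because $\mathcal K$ is convex and $\Gamma$ is eventually constant.
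\end{itemize}

\begin{lemma}\label{lem:chain}
Let $\ell\ge1$. Suppose that $\theta_{\rm old}$ has $x_i=0$ for $i\ge\ell$, and that $\theta$ has $x_i=0$ for $i>\ell$. Then the vector returned by any $k$-ratio query has zero $x_n$-component for all $n>\ell$.
\end{lemma}
\begin{proof}
The label $\star$ contributes zero, since $\partial_{x_n}\Phi=0$ when $x_n=x_{n+1}=0$.

For the other labels, let $I$ and $t\in I$ be those of the query. There are $k+1$ times, so we can pick $t'\notin I$. Put $i=n+1$ if $t<k$, and $i=n$ if $t=k$. If $i>N$, the $x_n$-component of the score vanishes. Otherwise $\partial_{x_n}\mu_t(\theta)$ equals $\xi_{i,t}$ times a factor that does not depend on $\xi$.

Flip the two signs $\xi_{i,t}$ and $\xi_{i,t'}$. This preserves the law of the label. At $\theta_{\rm old}$ we have $x_{i-1}=x_i=0$, so the old means are unchanged. The same is then true of the law of the actions and rewards, the old probabilities and the old advantages.

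At $\theta$, the mean $\mu_t$ is unchanged because $x_n=0$. Only $\mu_{t'}(\theta)$ can change, and $t'\notin I$. So the flip preserves $\omega$ and reverses the $x_n$-component of the score at time $t$. The expectation of their product is zero.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
Let $k\ge1$. Take the smallest $D$ that is large enough for Lemma \ref{lem:large} and has $N>C$. Then $D=O(C^{1/(k+2)})$. Let $d\ge N+C(Q+1)+2$. For a matrix $U$ with orthonormal columns $u_0,\dots,u_N\in\R^d$, consider the policies $\pi_{U^\top\theta}$. They satisfy Assumption \ref{ass} with the same constants.

We choose the columns while the method runs. The column $u_0$, which carries $z$, is arbitrary. When the method names its $\ell$th deployment, we choose $u_\ell$ orthogonal to the earlier columns and to all parameters named so far, including this one. At the end we choose the remaining columns orthogonal to all named parameters and to the output.

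During cycle $\ell$, every deployed parameter then has $x_i=0$ for $i\ge\ell$, and every query point has $x_i=0$ for $i>\ell$. By Lemma \ref{lem:chain}, the answers are determined by $u_0,\dots,u_\ell$. The run is therefore well defined, and it is the run of the method on the final instance.

The output has $x_N=0$. If it also has $J\ge J(0)$, then Lemma \ref{lem:large} and \eqref{eq:JF} give
\[
|\nabla J|\ge\frac1{20c_1D^{k+1}}\ge c\,C^{-\frac{k+1}{k+2}} .
\]

For $k=0$ we use the chain of \cite[Lemmas 1--3]{Carmon}. For every $N$, it is a smooth function $f:\R^N\to\R$ with the following properties:
\begin{itemize}\setlength{\itemsep}{0em}
\item $|f|\le12N$, $|\nabla f|\le23\sqrt N$, and $\nabla f$ is Lipschitz with an absolute constant;
\item if $x_i=0$ for all $i\ge\ell$, then $\partial_if(x)=0$ for all $i>\ell$;
\item if $x_N=0$, then $|\nabla f(x)|>1$.
\end{itemize}
Take $N=C+1$ and the bandit with mean $f(\sqrt N\,U^\top\theta)/(24N)$, and choose the columns $u_1,\dots,u_N$ as above. The output has $|\nabla J|>1/(24\sqrt N)$. \qed

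\subsection{Proof of Proposition \ref{prop:plain}}
Put $\vartheta=\kappa/8$. We distinguish three cases.

\emph{Case $\eta K<1$.} Take the bandit with mean $\frac12\sin(4\eps\theta)$, started at $0$. Then $J'>\eps$ on $|\theta|\le1/(4\eps)$. Since $|g^{\rm clip}_{\rm PPO}|\le3\eps$, a cycle moves $\theta$ by at most $3\eps$. The claim follows.

\emph{Case $\eta K\ge1$ and $\eta\le\vartheta/\eps$.} Put
\[
a=\min\{1,1/\eta\},\qquad\lambda=1-(1-\eta a)^K\in[\tfrac12,1],\qquad a'=a(2/\lambda-1)\in[a,3a].
\]
Let $f$ be smooth and compactly supported, with $|f|\le\frac12$ and $f(\theta)=\theta$ on $[-\frac14,\frac14]$. With probability $\frac12$, play the bandit with mean $-af^2$. Otherwise take two actions, each with mean $f$, and receive $-a'A_0A_1$.

On $[-\vartheta,\vartheta]$ nothing is clipped, and $g_{\rm PPO}(\theta,\theta_{\rm old})=-a\theta-a'\theta_{\rm old}$. Since $\eta a\le1$, a cycle moves monotonically from $\theta_{\rm old}$ to
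\[
\big(1-(1+a'/a)\lambda\big)\theta_{\rm old}=-\theta_{\rm old}.
\]
Started at $\vartheta$, the sampling parameters alternate between $\pm\vartheta$. There $|J'|=(a+a')\vartheta\ge2\eps$.

\emph{Case $\eta>\vartheta/\eps$.} Choose an integer multiple $\varpi$ of $\pi/(\eta\eps)$ in $[1,1+\pi/\vartheta]$. Take the bandit with mean $(2\eps/\varpi)\sin(\varpi\theta)$, started at $0$. Every step has length $2\eta\eps$, which is a whole number of periods. All ratios therefore equal one, and $J'=2\eps$ at every iterate. \qed

\end{document}
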